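# A Short Proof of the Dual Representation of Quasiconvex Conditional Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frittelli and Maggis represented monotone, quasiconvex, regular and weakly lower semicontinuous maps between lattices of random variables by means of conditional expectations. We give a short proof of their theorem under their standing assumptions: the spaces are stable under multiplication by indicators, and the order continuous dual of the domain lies in $L^1$ and separates points. The proof uses one ordinary Hahn–Banach separation, one minimizing sequence and dominated convergence. It needs neither approximation by finite partitions nor $L^0$-modules.

**Keywords:** quasiconvex duality, conditional maps, dynamic risk measures, Hahn–Banach theorem.

**MSC (2020):** primary 46N10; secondary 46A20, 46E30, 91G70.

## 1 Introduction

### Quasiconvex functions

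An extended real valued function on a vector space is called quasiconvex when it has convex lower level sets. The notion was studied by de Finetti [DF49], and its duality theory was developed by, among others, Penot and Volle [PV90]. In the form given by Volle [Vo98], a lower semicontinuous quasiconvex function $f$ on a locally convex space $E$ satisfies

$$f(x)=\sup_{x'\in E'}\ \inf\{f(\xi)\mid \xi\in E,\ x'(\xi)\ge x'(x)\}. \tag{1}$$

To prove this, one separates $x$ from the sets $\{f\le c\}$ with $c<f(x)$.

### Conditional quasiconvex maps and applications

Formula (1) underlies the duality of static quasiconvex risk measures [CMMM11], [DK13]. Dynamic risk measures and conditional certainty equivalents call for a version in which the values are random variables, measurable with respect to a sub sigma algebra $\mathcal G\subseteq\mathcal F$.

Frittelli and Maggis [FM10], [FM11] found this version. For monotone, quasiconvex, regular and weakly lower semicontinuous maps $\pi:L_{\mathcal F}\to L_{\mathcal G}$, on the lattices described in Section 2, formula (1) holds with conditional expectations $E_Q[\,\cdot\,|\mathcal G]$ in place of the functionals $x'$. This is Theorem 1 below. It extends the representation of conditional convex risk measures due to Detlefsen and Scandolo [DS05].

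### Earlier proofs

The proof in [FM10], [FM11] applies (1) to the scalar functions $\pi_A(X)=\operatorname{ess\,sup}_{\omega\in A}\pi(X)(\omega)$, $A\in\mathcal G$. It assembles these along finite partitions of $\Omega$ and represents the resulting approximations of $\pi$. An infimum over partitions must then be exchanged with the dual supremum. This takes a uniform approximation lemma [FM11, Lemma 27], which is proved in a separate appendix.

Later proofs of related formulas [FM14a], [BCDK16] are closer to the scalar one. They work with $L^0$-modules and rest on conditional separation theorems [FKV09], [Gu10]. We compare them with ours in Section 5.

### The present proof

Let $H$ be the dual value at $X$. For an arbitrary $\eta\in L_{\mathcal F}$ and $\varepsilon>0$, we show that no ordinary hyperplane strictly separates $X$ from

$$\{\xi\in L_{\mathcal F}\mid \pi(\xi)\le\pi(\eta)\vee(H+\varepsilon)\}.$$

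The theorem follows at once.

The tools are known. Separating a point from a level set is the method of [PV90], [Vo98]. Passing between conditional and unconditional expectations through directed families is standard in the convex case [DS05], [FP06]. The directedness we need is [FM11, Lemma 17], and we include its short proof. Pasting along the events where a monotone sequence has crossed a level occurs, for instance, in [BCDK16, proof of Theorem 2.4]. Filling the remaining event with a fixed element is a familiar device for decomposable spaces [Ro68].

Our contribution is the choice of level above, which lets these tools prove the theorem directly. We are not aware of an earlier proof along these lines.

Section 2 fixes the setting and Section 3 states the theorem. Section 4 contains the whole proof.

## 2 Setting

### Notations

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal G$ any sub sigma algebra of $\mathcal F$. We write $L^0_{\mathcal F}$ and $L^0_{\mathcal G}$ for the corresponding spaces of a.s. finite random variables, and $E$ for expectation under $P$. Relations between random variables hold $P$-a.s., except that $\ge_Q$ means $Q$-a.s. Essential suprema and infima of families are taken under $P$ and may be infinite. The set of probabilities $Q\ll P$ is denoted by $\mathcal P$, and each $Q$ is identified with its density.

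### Standing assumptions on the spaces

These are the assumptions of [FM10] and [FM11, Section 2.1].

**(a)** $L_{\mathcal F}\subseteq L^0_{\mathcal F}$ and $L_{\mathcal G}\subseteq L^0_{\mathcal G}$ are vector lattices, stable under multiplication by indicators of sets in $\mathcal F$ and in $\mathcal G$ respectively.

**(b)** The order continuous dual $L^c_{\mathcal F}$ of $L_{\mathcal F}$ is a sublattice of $L^1_{\mathcal F}$, acting by $\xi\mapsto E[Z\xi]$. It is stable under multiplication by indicators of sets in $\mathcal F$.

**(c)** $L^c_{\mathcal F}$ separates the points of $L_{\mathcal F}$, so that $\sigma(L_{\mathcal F},L^c_{\mathcal F})$ is a Hausdorff locally convex topology.

Examples include $L^p_{\mathcal F}$ for $1\le p\le\infty$ and the Orlicz spaces.

As is implicit in [FM10], we take $L_{\mathcal F}\neq\{0\}$, since otherwise there are no dual probabilities. Then $L^c_{\mathcal F}\cap\mathcal P$ is nonempty: it contains $|Z|/E[|Z|]$ for every nonzero $Z\in L^c_{\mathcal F}$. By (b), every element of $L_{\mathcal F}$ is integrable under every $Q\in L^c_{\mathcal F}\cap\mathcal P$.

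### Conditions on $\pi:L_{\mathcal F}\to L_{\mathcal G}$

For $Y\in L^0_{\mathcal G}$ put $\mathcal A_Y:=\{\xi\in L_{\mathcal F}\mid\pi(\xi)\le Y\}$. In the following conditions, $X_1$ and $X_2$ range over $L_{\mathcal F}$.

**(MON)** If $X_1\le X_2$, then $\pi(X_1)\le\pi(X_2)$.

**(QCO)** $\pi(\Lambda X_1+(1-\Lambda)X_2)\le\pi(X_1)\vee\pi(X_2)$ for $\mathcal G$-measurable $\Lambda$ with $0\le\Lambda\le1$.

**(REG)** $\pi(X_1\mathbf 1_A+X_2\mathbf 1_{A^C})=\pi(X_1)\mathbf 1_A+\pi(X_2)\mathbf 1_{A^C}$ for $A\in\mathcal G$.

**(LSC)** $\mathcal A_Y$ is $\sigma(L_{\mathcal F},L^c_{\mathcal F})$-closed for every $Y\in L^0_{\mathcal G}$.

This form of (LSC) is the one in [FM10]. In [FM11] only levels $Y\in L_{\mathcal G}$ are required. The Appendix shows that the two forms agree for regular maps, so our proof covers both statements.

## 3 The result

**Theorem 1 (Frittelli–Maggis).** *Assume (a)–(c), and let $\pi:L_{\mathcal F}\to L_{\mathcal G}$ satisfy (MON), (QCO), (REG) and (LSC). Then, for every $X\in L_{\mathcal F}$,*

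$$\pi(X)=\operatorname*{ess\,sup}_{Q\in L^c_{\mathcal F}\cap\mathcal P}K(X,Q), \tag{2}$$

*where*

$$K(X,Q):=\operatorname*{ess\,inf}_{\xi\in L_{\mathcal F}}\big\{\pi(\xi)\ \big|\ E_Q[\xi|\mathcal G]\ge_Q E_Q[X|\mathcal G]\big\}.$$

## 4 Proof of the Theorem

### 4.1 Two classical facts

Beyond elementary integration theory, we use only the following.

**Separation** [AB06, Chapter 5]. Let $(V,V')$ be a dual pair of real vector spaces. If $C\subseteq V$ is nonempty, convex and $\sigma(V,V')$-closed, and $x\notin C$, then some $x'\in V'$ satisfies $\sup_{\xi\in C}x'(\xi)<x'(x)$.

**Essential infimum** [FS04, Section A.5]. A nonempty family of $\mathcal G$-measurable extended real random variables has a $\mathcal G$-measurable essential infimum and essential supremum. If the family is stable under $\wedge$, it contains a sequence that decreases a.s. to the essential infimum.

### 4.2 Steps of the proof

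Fix $X\in L_{\mathcal F}$ and let $H$ be the right hand side of (2). Since $\xi=X$ satisfies the constraint in $K(X,Q)$,

$$\operatorname*{ess\,inf}_{\eta\in L_{\mathcal F}}\pi(\eta)\ \le\ H\ \le\ \pi(X). \tag{3}$$

It is enough to prove that, for all $\eta\in L_{\mathcal F}$ and all real $\varepsilon>0$,

$$\pi(X)\ \le\ Y:=\pi(\eta)\vee(H+\varepsilon). \tag{4}$$

Indeed, on the event $\{\pi(X)>H+\varepsilon\}$, (4) gives $\pi(X)\le\pi(\eta)$ for every $\eta$, and hence $\pi(X)\le H$ by (3). So this event is null, and letting $\varepsilon\downarrow0$ gives (2).

Note that $Y\in L^0_{\mathcal G}$ and $Y>H$, including on $\{H=-\infty\}$. Suppose that (4) fails, that is, $X\notin\mathcal A_Y$.

**Step I: separation.** The set $\mathcal A_Y$ contains $\eta$, is convex by (QCO), and is closed by (LSC). So there is $Z\in L^c_{\mathcal F}$ with

$$\sup_{\xi\in\mathcal A_Y}E[Z\xi]<E[ZX].$$

For $\xi\in L_{\mathcal F}$ and $n\in\mathbb N$, (MON) gives $\eta-n|\xi|\mathbf 1_{\{Z<0\}}\in\mathcal A_Y$, so that $E[Z\eta]+nE[Z^-|\xi|]<E[ZX]$. Hence $Z^-\xi=0$ for every $\xi$, and we may replace $Z$ by $Z^+$. The latter is nonzero because $E[Z\eta]<E[ZX]$. Normalizing it, we obtain $Q\in L^c_{\mathcal F}\cap\mathcal P$ with

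$$\sup_{\xi\in\mathcal A_Y}E_Q[\xi]<E_Q[X]. \tag{5}$$

**Step II: a minimizing sequence.** Suppose that $\xi$ and $\xi'$ satisfy the constraint in $K(X,Q)$, and let $B:=\{\pi(\xi)\le\pi(\xi')\}\in\mathcal G$. Then $\xi\mathbf 1_B+\xi'\mathbf 1_{B^C}$ also satisfies the constraint, and by (REG) its image under $\pi$ is $\pi(\xi)\wedge\pi(\xi')$. The family defining $K(X,Q)$ is thus stable under $\wedge$, so there are $\xi_n\in L_{\mathcal F}$ with

$$E_Q[\xi_n|\mathcal G]\ge_Q E_Q[X|\mathcal G],\qquad \pi(\xi_n)\downarrow K(X,Q). \tag{6}$$

Since $K(X,Q)\le H<Y$, the events $A_n:=\{\pi(\xi_n)\le Y\}\in\mathcal G$ increase to $\Omega$ up to a $P$-null set, which is also $Q$-null.

**Step III: pasting.** By (REG), $\xi_n\mathbf 1_{A_n}+\eta\mathbf 1_{A_n^C}$ belongs to $\mathcal A_Y$. Integrating the inequality in (6) over $A_n$, we get

$$\sup_{\xi\in\mathcal A_Y}E_Q[\xi]\ \ge\ E_Q\big[\xi_n\mathbf 1_{A_n}+\eta\mathbf 1_{A_n^C}\big]\ \ge\ E_Q\big[X\mathbf 1_{A_n}+\eta\mathbf 1_{A_n^C}\big].$$

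The last term tends to $E_Q[X]$ by dominated convergence, with bound $|X|+|\eta|$. This contradicts (5). Hence (4) holds, and the theorem is proved. $\blacksquare$

### 4.3 Why ordinary separation is enough

Frittelli and Maggis [FM10] point out that neither the scalar proof nor the convex proof carries over as it stands.

The scalar proof bounds the dual function from below, using the fact that $f>c$ outside $\{f\le c\}$. For a conditional map, $\xi\notin\mathcal A_Y$ only says that $\pi(\xi)>Y$ on some nonnull event, which depends on $\xi$. Moreover, the natural level set $\mathcal A_{\pi(X)-\varepsilon}$ may be empty because of the behaviour of $\pi$ on an event of small probability.

The proof above runs in the opposite direction. It uses the *upper* bound $K(X,Q)\le H$, which holds for whichever $Q$ the separation produces, to construct elements of $\mathcal A_Y$. The element $\eta$ keeps $\mathcal A_Y$ nonempty, and it supplies a value on the event $A_n^C$ where $\xi_n$ cannot yet be used. No convergence or boundedness of the sequence $(\xi_n)$ is needed.

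The convex proof passes to $E[\pi(\cdot)]$, an operation that can destroy quasiconvexity. Here only the linear constraint is integrated, and $\pi$ never is.

**Remark 2.** The proof uses (QCO) only for constant $\Lambda$. It uses (MON) only to make $Z$ nonnegative, as does the original proof [FM11, Remark 10].

## 5 The module approach

On $L^0$-modules, formulas of type (2) are proved in [FM14a, Theorem 17] and [BCDK16, Theorem 2.12]. For semicontinuous maps, both depend on conditional separation. In [FM14a], closed level sets are first shown to be conditionally evenly convex (Proposition 23), after removing a maximal event on which the set is degenerate. In [BCDK16], level sets are described by conditional support functions, which are then inverted in the level variable.

These theorems do not apply directly to the map in Theorem 1. They use countable pasting along $\mathcal G$-measurable partitions, and even $L^p_{\mathcal F}$ is in general not stable under this operation. A vector space formula is deduced in [FM14b, Proposition 16], but for restrictions of maps already given on a module. To reach Theorem 1 by this route, one would have to extend $\pi$ to a module while preserving its semicontinuity, apply the module theorem, and bring the dual variables back into $L^c_{\mathcal F}$.

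Section 4 pastes two elements at a time and stays within the pair $(L_{\mathcal F},L^c_{\mathcal F})$. It therefore needs no extension, no conditional separation theorem and no maximal events. The module theory does give more in other directions, notably evenly quasiconvex maps and uniqueness of the dual function, which we do not treat.

## Appendix: the two forms of lower semicontinuity

The following lemma is not used in Section 4. It serves only to match the wording of (LSC) in [FM11].

**Lemma 3.** *Assume (a)–(c) and (REG). If $\mathcal A_W$ is $\sigma(L_{\mathcal F},L^c_{\mathcal F})$-closed for every $W\in L_{\mathcal G}$, then (LSC) holds.*

**Proof.** Let $Y\in L^0_{\mathcal G}$. We may assume that $\mathcal A_Y$ contains some $\eta$. Given $X\notin\mathcal A_Y$, we find a closed set that contains $\mathcal A_Y$ and omits $X$.

Put $W:=(1-t)\pi(X)+t\pi(\eta)\in L_{\mathcal G}$, with $t\in(0,1)$ so small that $A:=\{W>Y\}$ has positive probability. On $A$ we have $\pi(\eta)\le Y<W$, and therefore $W<\pi(X)$. So

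$$C:=\{\xi\in L_{\mathcal F}\mid\pi(\xi)\le W\text{ on }A\}$$

contains $\mathcal A_Y$ and omits $X$.

Let $W':=W\mathbf 1_A+\pi(\eta)\mathbf 1_{A^C}\in L_{\mathcal G}$. By (REG), $C$ is the preimage of the closed set $\mathcal A_{W'}$ under the map $\xi\mapsto\xi\mathbf 1_A+\eta\mathbf 1_{A^C}$. This map is weakly continuous, because $Z\mathbf 1_A\in L^c_{\mathcal F}$ whenever $Z\in L^c_{\mathcal F}$. Hence $C$ is closed. $\blacksquare$

## References

Where an arXiv identifier is given, statement numbers and descriptions refer to the arXiv version.

[AB06] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[BCDK16] T. R. Bielecki, I. Cialenco, S. Drapeau and M. Karliczek, Dynamic assessment indices, *Stochastics* 88 (2016). arXiv:1306.5198.

[CMMM11] S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci and L. Montrucchio, Risk measures: rationality and diversification, *Math. Finance* 21 (2011).

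[DF49] B. de Finetti, Sulle stratificazioni convesse, *Ann. Mat. Pura Appl.* 30 (1949).

[DK13] S. Drapeau and M. Kupper, Risk preferences and their robust representation, *Math. Oper. Res.* 38 (2013).

[DS05] K. Detlefsen and G. Scandolo, Conditional and dynamic convex risk measures, *Finance Stoch.* 9 (2005).

[FKV09] D. Filipović, M. Kupper and N. Vogelpoth, Separation and duality in locally $L^0$-convex modules, *J. Funct. Anal.* 256 (2009).

[FM10] M. Frittelli and M. Maggis, *Dual Representation of Quasiconvex Conditional Maps. Quasiconvex Dynamic Risk Measures*, slides, VI World Congress of the Bachelier Finance Society, Toronto, June 2010.

[FM11] M. Frittelli and M. Maggis, Dual representation of quasi-convex conditional maps, *SIAM J. Financial Math.* 2 (2011). arXiv:1001.3644.

[FM14a] M. Frittelli and M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, *J. Math. Anal. Appl.* 413 (2014). arXiv:1209.0956.

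[FM14b] M. Frittelli and M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^p$-type, *Stat. Risk Model.* 31 (2014). arXiv:1201.1788.

[FP06] H. Föllmer and I. Penner, Convex risk measures and the dynamics of their penalty functions, *Statist. Decisions* 24 (2006).

[FS04] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 2nd ed., de Gruyter, 2004.

[Gu10] T. Guo, Relations between some basic results derived from two kinds of topologies for a random locally convex module, *J. Funct. Anal.* 258 (2010).

[PV90] J.-P. Penot and M. Volle, On quasi-convex duality, *Math. Oper. Res.* 15 (1990).

[Ro68] R. T. Rockafellar, Integrals which are convex functionals, *Pacific J. Math.* 24 (1968).

[Vo98] M. Volle, Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.* 3 (1998).
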